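# An Almost No Free Lunch Theorem without Additional Local Optima – Restricted Memory, Hidden Paths, and Simple Functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Almost No Free Lunch (ANFL) theorem of Droste, Jansen, and Wegener (2000) turns any function $f$ on $\{0,1\}^n$ into a similar function on which a given search heuristic fails. Its proof hides a trap. Here it is shown that no trap is needed. Let $\alpha<1/2$ be fixed, $n$ large, and $n^2\le T\le 2^{\alpha n}$. For each heuristic keeping $S$ bits between evaluations, one can raise $O(T/n)$ values of $f$, without increasing the number of local optima, such that the success probability within $T$ steps is $O(T^2/(n2^n))$. Both bounds are optimal up to constant factors. The Kolmogorov complexity grows by at most $S+O(n)$, and the term $S$ is unavoidable whenever $(n+1)(S+1)\le T$. For function values with $O(n)$ bits, the circuit size grows by $O((S+n)\log^4T)$. In particular, each heuristic with polynomial memory needs exponential time on some unimodal functions with polynomial-size circuits. No unproven assumption is used.

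## 1 Introduction

A general search heuristic learns about the function to be maximized only by evaluating it. Wolpert and Macready (1997) have shown that, averaged over all functions, no such heuristic is better than another. This No Free Lunch (NFL) theorem holds for all performance measures exactly on the classes closed under permutations (Schumacher, Vose, and Whitley (2001)). Two reasons are often given why real problems are different: they have short descriptions, and they have few local optima (see Igel and Toussaint (2003) and the survey by McDermott (2020)).

Droste, Jansen, and Wegener (2000) have shown that the first reason is not sufficient. By their ANFL theorem, for each heuristic $H$ and each function $f$ on $\{0,1\}^n$, one can change at most $2^{n/3}$ values such that $H$ finds the optimum within $2^{n/3}$ steps with probability at most $2^{-n/3}$. Exponentially many such changes add only $O(n)$ to the complexity of $f$. The numbers are easy to improve: by averaging, a single well-placed needle is found within $T$ steps with probability at most $T/2^n$. Everitt, Lattimore, and Hutter (2014) have proved related results for the universal distribution. None of these results controls the local optima. In the ANFL construction the old optimum typically becomes a trap, so it says nothing against a heuristic meant for simple *and* unimodal functions.

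The second reason is not sufficient either. Exponential lower bounds for unimodal functions are due to Aldous (1983), Aaronson (2006), and Droste, Jansen, and Wegener (2006). Zhang (2006) has proved that $\Theta(n^{1/2}2^{n/2})$ evaluations are necessary and sufficient. The hard functions contain long random paths and have exponentially long descriptions. This cannot be helped: by a result of Komargodski, Naor, and Yogev (2019), a local optimum of a function with a description of polynomial length can be found with polynomially many evaluations. Simple unimodal functions are known to be hard for particular heuristics (Horn, Goldberg, and Deb (1994)), and local search on small circuits is hard under cryptographic assumptions (Hubáček and Yogev (2017)).

We prove an ANFL theorem which respects both restrictions. The modified function has no more local optima than $f$, and its additional complexity is governed by the memory $S$ of the heuristic instead of its runtime. For $T=2^{n/3}$ and large $n$, the bounds $2^{n/3}$ and $2^{-n/3}$ of the original theorem remain valid. So does the bound $O(n)$ on the additional Kolmogorov complexity, provided that $S=O(n)$ or that the heuristic is given by a fixed program. There are two costs: the range of the function grows, and the complexity bounds in general depend on $S$. We show that neither can be avoided. To our knowledge, this is the first unconditional exponential lower bound for arbitrary heuristics with polynomial memory on unimodal functions with polynomial-size circuits.

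The proof uses several known ideas. The path carries a clock as in Zhang (2006). Cutting a run into intervals and summing over the memory states goes back to Borodin and Cook (1982), and one hash function per scale is used in the generator of Nisan (1992). Blanchard (2024) has used nested time intervals to prove tradeoffs between memory and queries for convex feasibility problems (see also Yu and Blanchard (2026)). What is new is a path with a short description which no heuristic with the given memory can traverse more than a constant factor faster than hill climbing, except with small probability.

Section 2 describes the scenario and the limits of any theorem of this kind. The path is constructed in Section 3 and analyzed in Section 4. Section 5 contains the new ANFL theorem (Theorem 3), its optimality, and some consequences.

## 2 Black Box Optimization with Restricted Memory and without Traps

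All functions map $\{0,1\}^n$ to $\mathbb N=\{0,1,\dots\}$ and have to be maximized. One step is one evaluation, and an optimum is *found* when it is evaluated. Logarithms are binary.

**Scenario 1 (Restricted Memory).** *A deterministic strategy with memory $S$ consists of maps $\varphi_t:\{0,1\}^S\to\{0,1\}^n$ and $\psi_t:\{0,1\}^S\times\mathbb N\to\{0,1\}^S$, $t\ge1$. It starts in state $0^S$. If it works on $g$ and is in state $\sigma$ before step $t$, it evaluates $x=\varphi_t(\sigma)$ and moves to state $\psi_t(\sigma,g(x))$. A randomized heuristic with memory $S$ is a probability distribution on such strategies.*

This is essentially the model used by Blanchard (2024). Computation, random bits, and the step counter are free. For function values with $O(n)$ bits, simulated annealing with a fixed cooling schedule has memory $O(n)$. An evolutionary algorithm whose state is a population of $\mu$ evaluated points has memory $O(\mu n)$, whatever its operators are.

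A point is a *local optimum* if no Hamming neighbor has a strictly larger value. A function is *unimodal* if it has exactly one local optimum.

**Scenario 2 (Trap-Free Modifications).** *A function $f$ is known to the heuristic. The function $f^*$ to be optimized is a trap-free modification of $f$. This means that $f^*\ge f$, that $f^*$ has a unique global optimum, that all its other local optima are local optima of $f$, and that it has no more local optima than $f$.*

Trap-free modifications of unimodal functions are unimodal. We denote by $K(f)$ the plain Kolmogorov complexity of the value table of $f$. By $\mathrm{size}(f)$ we denote the least number of inputs, outputs, and gates of fan-in at most two in a circuit for $f$. Fewer than $2^s$ functions have $K(f)<s$, and at most $2^{O(s\log s)}$ have $\mathrm{size}(f)\le s$.

We first record what cannot be hoped for. Part (a) of the following theorem is the halving argument of Komargodski, Naor, and Yogev (2019), to which we only add the memory bound. Part (c) is the algorithm of Aldous (1983).

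**Theorem 1.**

*(a) For each set $G$ of at most $2^S$ unimodal functions, some deterministic strategy with memory $S$ optimizes all members of $G$ within $(n+1)(S+1)$ steps.*

*(b) For each $f$ and $M<2^n$, some deterministic strategy optimizes within $(n+1)M+1$ steps all unimodal functions which differ from $f$ on at most $M$ inputs.*

*(c) For $2n\le T\le 2^{n/2}$, some heuristic optimizes each unimodal function within $T$ steps with probability $\Omega(T^2/(n2^n))$.*

*In (b) and (c), memory $O(n)$ suffices if the function values have $O(n)$ bits.*

**Proof.** (a) We work in rounds. Let $G'\subseteq G$ contain the functions consistent with all previous results, and let $p(x)$ be a most frequent value at $x$ among them. Evaluate a global optimum $x$ of $p$ and its $n$ neighbors. If all results agree with $p$, then $x$ is a local optimum of the true function, and we are done. Otherwise, at least half of $G'$ is eliminated, which can happen at most $S$ times. At each point of time at most $|G|$ histories are possible, so the history can be stored in $S$ bits.

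(b) Let $g$ be the true function. Evaluate $M+1$ points with the largest $f$-values, and start hill climbing from the one which is best for $g$. One of the $M+1$ points, say $z$, has $g(z)=f(z)$. Each point $x$ to which we move is better than all of them and hence is not among them. Thus $f(x)\le f(z)<g(x)$. Therefore, there are at most $M$ moves, each costing at most $n$ steps.

(c) Sample $\lfloor T/2\rfloor$ random points and start hill climbing from the best one. This succeeds if the sample contains one of the $\lfloor T/(2n)\rfloor$ best points, an event of probability $\Omega(T^2/(n2^n))$. □

## 3 A Hidden Path with a Short Description

Fix $0<\alpha<1/2$ and put $\gamma=1/2-\alpha$. From now on, $n$ is large enough in terms of $\alpha$, and constants in $O$-terms may depend on $\alpha$. Let $S\ge0$ and $T$ be integers with $n^2\le T\le2^{\alpha n}$.

Let $r$ be the least integer with $2^r>6400\,T/n$, and let $m=n-r$. Then

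$$2^r\le 12800\,T/n\le T,\qquad m\ge(1-\alpha)n>n/2,\qquad T2^{-m}\le2^{-2\gamma n}. \tag{1}$$

Moreover, let

$$c=\Big\lceil\frac{S+2n}{\gamma n}\Big\rceil,\qquad q=\min\big\{c\lceil\log T\rceil,\lceil T/m^2\rceil\big\},\qquad \kappa=400q,\qquad k=4\kappa,\qquad\tau=qm^2.$$

Let $d\ge0$ be the least integer with $2^d\tau\ge T$, and let $L=k2^d$. Since $\tau\le T+m^2\le 2T$, we have $2^d\tau\le2T$. Hence, $d\le\log T$ and

$$Lm=1600\cdot2^d\tau/m<6400\,T/n<2^r<2^m. \tag{2}$$

If $d\ge1$, then $\tau<T$ and, therefore, $q=c\lceil\log T\rceil$.

We identify $\{0,\dots,2^m-1\}$, $\{0,1\}^m$, and the field $GF(2^m)$, which is defined by the first irreducible polynomial of degree $m$. A *random polynomial* is $\beta_1z+\dots+\beta_kz^k$ with independent uniform coefficients. It vanishes at $0$. Its values at any $k$ distinct nonzero points are independent and uniform, since Vandermonde matrices are invertible. The *seed* consists of independent random polynomials $h_0,\dots,h_d$ and $g_1,\dots,g_\lambda$, where $\lambda=\lfloor\log m\rfloor$.

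The path leads through the *anchors*

$$v_i=\bigoplus_{0\le\ell\le d}h_\ell\big(\lfloor i/2^\ell\rfloor\big),\qquad 0\le i\le L.$$

Note that $v_0=0^m$. For $0\le i<L$, *segment* $i$ leads from $v_i$ to $v_{i+1}$ and consists of the *ticks* $u=im+j$, $1\le j\le m$. Let $a_u\in\{1,\dots,2^\lambda\}$ be such that the binary digits of $a_u-1$ are the $j$th bits of $g_1(i+1),\dots,g_\lambda(i+1)$. With $e(a)$ denoting the $a$th unit vector, define bits $b_u$ by

$$(b_{im+1},\dots,b_{im+m})=v_i\oplus v_{i+1}\oplus e(a_{im+1})\oplus\dots\oplus e(a_{im+m}). \tag{3}$$

Starting from $y_0=0^m$, tick $u=im+j$ flips bit $a_u$ and then, if $b_u=1$, bit $j$:

$$y'_u=y_{u-1}\oplus e(a_u),\qquad y_u=y_u'\oplus b_u\,e(j).$$

By (3), $y_{im}=v_i$ for all $i$. The first flip makes each tick expensive to discover, and the second steers towards the next anchor.

Let $Z_u=(y_u,b_u)$. For a tick $u$ of segment $i$, we call

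$$B_\ell(u)=\big\{\lfloor i/2^\ell\rfloor,\ \lfloor(i+1)/2^\ell\rfloor\big\}$$

its *support on level $\ell$*. It consists of one number or of two consecutive numbers.

**Lemma 1.** *(a) Fix all polynomials except $h_\ell$. Then $Z_u$ is determined by the values of $h_\ell$ on $B_\ell(u)$. If these values are independent and uniform, then $y_u$ is uniform on $\{0,1\}^m$.*

*(b) Let $u_1<\dots<u_s$ be ticks with $|B_0(u_1)\cup\dots\cup B_0(u_s)|\le k$. Let $u_0=0$ and $\rho_\nu=\min\{u_\nu-u_{\nu-1},m\}$. Then, for all $z_1,\dots,z_s$,*

$$\Pr(Z_{u_1}=z_1,\dots,Z_{u_s}=z_s)\le(3/m)^s\,2^{-(\rho_1+\dots+\rho_s)/2}.$$

**Proof.** (a) Let $u=im+j$. The pair $Z_u$ depends only on $v_i$, $v_{i+1}$, and the $a$-values of segment $i$. By (3), $y_u$ consists of the first $j$ bits of $v_{i+1}$ and the last $m-j$ bits of $v_i$, plus a vector depending only on these $a$-values. Both claims follow.

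(b) At most $k$ anchors and at most $k$ segments are involved. By the $k$-wise independence of $h_0,g_1,\dots,g_\lambda$, we may assume that $v_1,\dots,v_L$ and all $a_u$ are independent and uniform. For fixed $a$-values, (3) is a bijection between $(v_1,\dots,v_L)$ and $(b_1,\dots,b_{Lm})$. Hence, all $a_u$ and $b_u$ are then independent and uniform.

Consider $u=u_\nu$ and $\rho=\rho_\nu$. Condition on all $a$- and $b$-values up to tick $u$, except $a_u$ and $b_{u-\rho+1},\dots,b_u$. This fixes $Z_{u_1},\dots,Z_{u_{\nu-1}}$. The $\rho$ free bits act on a set $J$ of $\rho$ distinct positions. A prescribed value of $y_u$ determines $e(a_u)$ outside $J$, which leaves at most $\rho$ values for $a_u$. Each of them determines the free bits. The conditional probability of $Z_u=z_\nu$ is therefore at most

$$\rho\,2^{-\lambda}2^{-\rho}\le(2/m)\,\rho\,2^{-\rho}\le(3/m)\,2^{-\rho/2}.$$

We multiply these bounds. □

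Let $\Gamma$ be the reflected Gray code on $r$ bits. Thus $\Gamma$ is injective, $\Gamma(0)=0^r$, and $\Gamma(u-1)$ and $\Gamma(u)$ are neighbors. Put $w_0=0^n$ and, for $1\le u\le Lm$,

$$w_{3u-2}=(\Gamma(u),y_{u-1}),\qquad w_{3u-1}=(\Gamma(u),y'_u),\qquad w_{3u}=(\Gamma(u),y_u).$$

Consecutive points are equal or neighbors. Given $f$, let $N=1+\max f$, and let $x_0$ be the lexicographically first global optimum of $f$. We define

$$f^*(x)=\begin{cases}N+\max\{s\mid w_s=x\oplus x_0\}&\text{if } x\oplus x_0\in\{w_0,\dots,w_{3Lm}\},\\ f(x)&\text{otherwise.}\end{cases}$$

**Lemma 2.** *For every seed, $f^*$ is a trap-free modification of $f$ with optimum $x_0\oplus w_{3Lm}$. It differs from $f$ on at most $20000\,T/n$ inputs, its values are at most $N+20000\,T/n$, and*

$$\mathrm{size}(f^*)\le\mathrm{size}(f)+O\big((S+n)\log^2T\log^2n+\log N\big).$$

**Proof.** Each point of the shifted path, except the final one, has a better neighbor, namely the successor of its last visit. A local optimum of $f^*$ outside the path is one of $f$, because its own value is unchanged and $f^*\ge f$. The local optimum $x_0$ of $f$ lies on the path, so the number of local optima does not grow. The two numerical bounds follow from (2).

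The circuit splits $x\oplus x_0$ into $(\Gamma(u),y)$, decodes $u$, and computes $i$ and $j$ with $O(n\log n)$ gates. The cases $u=0$ and $u>Lm$ need $O(n)$ gates. Otherwise, the circuit obtains $v_i$, $v_{i+1}$, and the $a$-values of segment $i$ by $2(d+1)+\lambda=O(\log T)$ evaluations of polynomials. Each evaluation takes $O(k)=O((S+n)n^{-1}\log T)$ field operations. An addition or multiplication in $GF(2^m)$ can be done with $O(m\log^2m)$ gates (see von zur Gathen and Gerhard (2013)).

Next, we need the sums of the first $j-1$, the first $j$, and all $m$ of the vectors $e(a_{im+1}),\dots,e(a_{im+m})$. For each sum, form $m$ records $(a,0,\chi)$, where the bit $\chi$ tells whether the vector is included, and add markers $(s,1,0)$ for $1\le s\le m$. Sort all records and compute the prefix parities of the bits $\chi$. Sort again to bring the markers, with their parities, to fixed positions. The parities at markers $s-1$ and $s$ give bit $s$ of the sum. With the sorting networks of Batcher (1968), which have $O(m\log^2m)$ comparators, this takes $O(n\log^3n)$ gates.

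Now $y_{u-1}$, $y_u'$, and $y_u$ are obtained from (3) and compared with $y$ by $O(n\log n)$ gates. Another $O(n+\log N)$ gates compute the new value and choose between it and $f(x)$. Since $\log n\le\log T$, the bound follows. □

## 4 Heuristics with Restricted Memory Find No Shortcut

In this section $f$ is fixed and the seed is random. After a translation, we may assume that $x_0=0^n$.

A *test* is a question of the form "$Z_u=z$?". The value of $f^*$ at $(\Gamma(u),y)$, where $u=im+j$ is a tick, depends only on which of $y_{u-1},y'_u,y_u$ are equal to $y$. Hence, a fixed rule computes it from the five tests

$$Z_{u-1}=(y,0),\quad Z_{u-1}=(y,1),\quad Z_u=(y,0),\quad Z_u=(y,1),\quad Z_u=(y\oplus e(j),1).$$

The first two are not needed for $u=1$, and none is needed for $u=0$ or $u>Lm$. We fill up with void tests, which are always negative, so that each step consists of five tests. For a deterministic strategy, each test is determined by the answers to the earlier ones.

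A tick $u$ is *confirmed* by a positive test of $Z_u$. The support of a test is the support of its tick. For an interval $I$ of steps, let $A_\ell(I)$ consist of $0$ and the supports $B_\ell(u)$ of all ticks confirmed during $I$. Then $A_{\ell+1}(I)$ is the image of $A_\ell(I)$ under $p\mapsto\lfloor p/2\rfloor$. A *component* of a set of integers is a maximal subset of consecutive numbers.

We show that $A_0(I)$ is small for short intervals, and that $A_\ell(I)$ has few components as long as it is small. Passing to the next level then nearly halves the set, which allows us to double the length of the interval. The next two lemmas do not restrict the memory.

**Lemma 3.** *For each deterministic strategy, $\Pr(|A_0([1,\tau])|>\kappa)\le2^{-25qm}$.*

**Proof.** Suppose that the event occurs, and stop after the first test which makes the set larger than $\kappa$. Its size is then at most $\kappa+2\le k$. Let $U\subseteq\{1,\dots,5\tau\}$ contain the positions of those tests so far which have confirmed a tick for the first time.

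The set $U$ determines all tests up to this moment. Indeed, a test of an already confirmed tick has a known answer, and any other test is positive iff its position is in $U$. Hence, each possible $U$ determines $s=|U|$ equations $Z_{u_1}=z_1,\dots,Z_{u_s}=z_s$ which have to hold, and Lemma 1(b) applies to them.

Each segment contributes at most two elements to $A_0$, so the ticks lie in at least $\kappa/2$ segments. Choose one tick from the second, the fourth, the sixth of these segments, and so on. We obtain at least $\kappa/4$ ticks which exceed $m$ and are pairwise more than $m$ apart. The sum $\rho_1+\dots+\rho_s$ counts the positive integers in the union of the intervals $(u_\nu-m,u_\nu]$. It is therefore at least $\kappa m/4=100qm$. Summing over $U$, the probability is at most

$$(1+3/m)^{5\tau}\,2^{-50qm}\le \exp(15qm)\,2^{-50qm}\le2^{-25qm}.\qquad\square$$

**Lemma 4.** *Fix a deterministic strategy and a level $\ell\le d$. The probability that, for some $t\le T$, the set $A_\ell([1,t])$ has at most $k$ elements and more than $c$ components is at most $2^{-\gamma cn}$.*

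**Proof.** Fix all polynomials except $h_\ell$, and suppose that the event occurs for $t$. The support of each positive test in $[1,t]$ lies within one component. Let $R_0$ be the component containing $0$. Order the other components by their first positive tests. Let $R_1,\dots,R_c$ be the first $c$ of them, and let $t_1<\dots<t_c\le5T$ be the positions of these tests.

The *pattern* of the run consists of the following data:

- the positions $t_1,\dots,t_c$,
- the size of $R_0$,
- for $1\le s\le c$, the numbers of elements of $R_s$ below and above the least element of the support of test $t_s$.

The last $2c+1$ numbers are nonnegative and have sum at most $k\le1600cn$. Hence, the number of patterns is at most

$$(5T)^c\binom{k+2c+1}{2c+1}\le(5T)^c(2200n)^{3c}.$$

For a fixed pattern, we simulate the strategy as follows. First, read $h_\ell$ on $R_0$. A test at a position outside $\{t_1,\dots,t_c\}$ is answered correctly if its support has been read, and negatively otherwise. At position $t_s$, the test and the pattern define an interval $R_s$. We reject unless the test is not void and $R_s$ contains its support, lies in $[0,L/2^\ell]$, is disjoint from everything read before, and keeps the number of points read at most $k$. Then we read $h_\ell$ on $R_s$ and reject if the test is negative. We accept if position $t_c$ is passed.

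The simulation depends on $h_\ell$ only through the values read, and it reads at most $k$ of them. Thus, given its past, the values on $R_s$ are independent and uniform. By Lemma 1(a), it accepts with probability at most $2^{-mc}$.

If the real run has the given pattern, each of its positive tests before $t_c$ either is at one of the positions $t_s$ or has a support which has been read. So the simulation follows the real run and accepts. By (1), the probability in question is at most

$$\big(5\,(2200n)^3\,2^{-2\gamma n}\big)^c\le2^{-\gamma cn}.\qquad\square$$

**Theorem 2.** *For a random seed, each randomized heuristic with memory $S$ finds the optimum of $f^*$ within $T$ steps with probability at most $\delta:=11\,T2^{-m}$.*

**Proof.** By averaging, it suffices to consider a deterministic strategy. We first prove that, with probability at least $1-2^{-n}$,

$$|A_d([1,T])|\le 2\kappa=k/2. \tag{4}$$

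For $d=0$, this follows from Lemma 3. Let $d\ge1$, so that $q=c\lceil\log T\rceil\ge cd$. For each step $t\le T$ and each state $\sigma$, consider the strategy started at step $t$ in state $\sigma$. These $T2^S$ strategies do not depend on the seed, and the real run from any step $t\le T$ onwards is the run of one of them. We apply Lemma 3, and Lemma 4 for all $\ell<d$, to each of them. Since $25qm\ge\gamma cn\ge S+2n$, the probability that one of the exceptional events occurs is at most

$$T2^S(d+1)\,2^{-S-2n}\le2^{-n}.$$

Assume that none occurs. We claim that, for $0\le\ell\le d$, each interval $I\subseteq[1,T]$ of at most $2^\ell\tau$ steps satisfies

$$|A_\ell(I)|\le\kappa+2c\ell .$$

The right-hand side is at most $2\kappa\le k$. The case $\ell=0$ holds by assumption. For the induction step, split an interval $I$ of at most $2^{\ell+1}\tau$ steps into two intervals $I_1,I_2$ of at most $2^\ell\tau$ steps. The sets $A_\ell(I_1)$ and $A_\ell(I_2)$ have at most $k$ elements each and, hence, at most $c$ components each. The map $p\mapsto\lfloor p/2\rfloor$ sends $s$ consecutive numbers to at most $s/2+1$ numbers. Therefore,

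$$|A_{\ell+1}(I)|\le2\Big(\frac{\kappa+2c\ell}2+c\Big)=\kappa+2c(\ell+1).$$

This proves the claim, and (4) follows from $2^d\tau\ge T$.

On level $d$, all supports lie in $\{0,\dots,k\}$, and $h_d(1),\dots,h_d(k)$ are fully independent. For $0<p<k$, let $E_p$ be the event that $A_d([1,T])$ contains $k$ but not $p$. We show that $\Pr(E_p)\le5T2^{-m}$.

Fix all polynomials except $h_d$, and fix $h_d(1),\dots,h_d(p)$. Simulate $T$ steps, answering tests with support below $p$ correctly and all others negatively. This gives a fixed sequence of $5T$ tests. If $E_p$ occurs, no positive test has $p$ in its support, and some positive test has its support above $p$. The real run poses the same tests as the simulation up to and including the first such test. By Lemma 1(a), each fixed test with support above $p$ is positive with probability at most $2^{-m}$. The bound on $\Pr(E_p)$ follows.

Finding the optimum confirms tick $Lm$ and so puts $k$ into $A_d([1,T])$. If (4) holds as well, at least $k/2$ of the events $E_p$ occur. By Markov's inequality, this has probability at most $10\,T2^{-m}$. Adding $2^{-n}$ gives at most $\delta$. □

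## 5 An ANFL Theorem without Traps

Theorem 2 provides hard functions with small circuits. A seed, however, may be much longer than $S+O(n)$ bits. In the proof of the main result we therefore thin out the set of seeds.

**Theorem 3 (Trap-Free ANFL Theorem).** *Let $0<\alpha<1/2$, let $n$ be large enough in terms of $\alpha$, and let $T$ be an integer with $n^2\le T\le2^{\alpha n}$. Let $H$ be a randomized search heuristic with memory $S$, and let $f:\{0,1\}^n\to\{0,\dots,N-1\}$. Then there are at least $2^n/T$ functions $f^*$ with all of the following properties.*

1. *$f^*$ is a trap-free modification of $f$. In particular, it is unimodal if $f$ is.*
2. *$f^*$ differs from $f$ on at most $20000\,T/n$ inputs, and its values are at most $N+20000\,T/n$.*
3. *$H$ finds the optimum of $f^*$ within $T$ steps with probability at most $10^6\,T^2/(n2^n)$.*
4. *$K(f^*)\le K(f)+S+O(n)$.*
5. *$\mathrm{size}(f^*)\le\mathrm{size}(f)+O((S+n)\log^2T\log^2n+\log N)$.*

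*For heuristics without any memory restriction, the statement holds with $S=2T$. If $H$ is realized for all $n$ by one probabilistic Turing machine, Property 4 may be replaced by $K(f^*)\le K(f)+O(n)$, where the constant also depends on the machine.*

**Proof.** We may assume that $N=1+\max f$. We use the functions of Section 3, so Properties 1, 2, and 5 hold by Lemma 2.

On these functions, each evaluation has at most four possible results, and these four values do not depend on $S$. Hence, a deterministic strategy can store its whole history in $2T$ bits. This proves the remark on unrestricted memory, and it allows us to assume that $S\le2T$.

During the first $T$ steps, the behavior of a deterministic strategy on our functions is described by one search point and four successor states for each step and each state. Since $(n+4S)T\le9T^2\le9\cdot2^n$, there are at most $2^{9\cdot2^{S+n}}$ such descriptions.

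Draw a list of $R=2^{S+3n}$ independent seeds. By Theorem 2 and Chernoff's bound, a fixed strategy succeeds on more than $2\delta R$ entries with probability at most

$$\exp(-\delta R/3)\le\exp(-2^{S+2n}/3).$$

By the union bound, there is a list on which every deterministic strategy with memory $S$ succeeds for at most a fraction $2\delta$ of the entries. The lexicographically first such list can be computed by exhaustive search from $f$ and the numbers $T,S,c$. These numbers and $n$ have a self-delimiting code of length $O(n)$, and the index of an entry has $S+3n$ bits. Hence, every entry has Property 4.

The average success probability of $H$ on the list is at most $2\delta$. Thus it is at most $4\delta$ for at least half of the entries. These entries have Property 3, since (1) gives $5\delta\le10^6\,T^2/(n2^n)$.

Let $D$ be the number of different optimal points among these entries. A strategy without memory can evaluate any $T$ given points. Therefore, $\lceil D/T\rceil\cdot2\delta\ge1/2$. By (1) and $T\le 2^n/T$, we obtain for large $n$

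$$D\ge\frac T{4\delta}-T=\frac{2^m}{44}-T\ge\frac{2^n}T .$$

Finally, let $H$ be given by a machine with fair coins which produces each next search point with probability 1. We search for its bad functions, as Everitt, Lattimore, and Hutter (2014) do for deterministic optimizers. For each seed, the failure probability of $H$ can be approximated from below by simulation. Hence, given $f$ and the parameters, we can enumerate the seeds with failure probability above $1-5\delta$. As shown above, they yield at least $2^n/T$ different functions. Each of the first $\lceil2^n/T\rceil$ of these functions is described by $f$, the machine, and $O(n)$ further bits. □

A circuit can be run as a straight-line program, so the additive term in Property 5 also bounds the additional evaluation time, counted in bit operations.

If Properties 4 and 5 are dropped, there are many more hard functions. For $S=2T$, we have $d=0$ and $L=k$, so all $a_u$ and $b_u$ are independent and uniform. They are determined by $f^*$: the value $N+3u$ marks $y_u$, and the value $N+3u-1$ marks $y_u'$ unless $y'_u=y_u$. Since $Lm\ge1600\,T/n$, Theorem 2 and Markov's inequality give at least $2^{T/n}$ functions with Properties 1–3 for every heuristic.

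We now discuss how far Theorem 3 is optimal. Let $f=\mathrm{ONEMAX}_n$, the number of ones. This function is unimodal, and it has $K(f)=O(\log n)$ and $\mathrm{size}(f)=O(n)$.

- By Theorem 1(b) and (c), the number of changed inputs and the success probability are optimal up to constant factors. For values with $O(n)$ bits, heuristics with memory $O(n)$ already show this.
- The range has to grow by $\Omega(T/n)$, since otherwise hill climbing from $1^n$ succeeds within $T$ steps.
- Let $(n+1)(S+1)\le T$. Apply Theorem 1(a) to all unimodal functions with Kolmogorov complexity below $S$. For the resulting heuristic, each $f^*$ with Properties 1 and 3 has $K(f^*)\ge K(f)+S-O(\log n)$. Hence, Property 4 is optimal up to the additive term $O(n)$.
- In the same way, circuit size $\Omega(S/\log S)$ is necessary. If also $S\ge n^2$, Property 5 is therefore optimal up to a factor $O(\log^5T)$.

In particular, a trap-free ANFL theorem with additional complexity $O(n)$ for *all* heuristics would be false.

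The choice $T=\lfloor2^{n/3}\rfloor$ allows a direct comparison with the original ANFL theorem.

**Corollary 1.** *Let $n$ be large, let $H$ have memory $S$, and let $f:\{0,1\}^n\to\{0,\dots,N-1\}$. There are at least $2^{2n/3}$ trap-free modifications of $f$ which differ from $f$ on $O(2^{n/3}/n)$ inputs and whose optimum is found by $H$ within $2^{n/3}$ steps with probability $O(2^{-n/3}/n)$. Their circuit size is at most $\mathrm{size}(f)+O((S+n)n^2\log^2n+\log N)$. If $S=O(n)$, or if $H$ is given by a fixed probabilistic Turing machine, they can be chosen with Kolmogorov complexity at most $K(f)+O(n)$.*

The distribution in Theorem 2 depends on the heuristic only through $S$. Applying Theorem 2 and Lemma 2 to $\mathrm{ONEMAX}_n$, we obtain one family which is hard for all heuristics with the given memory.

**Corollary 2.** *For each polynomial $S(n)$, each $0<\alpha<1/2$, and all large $n$, there is a distribution on unimodal functions with polynomial-size circuits on which every heuristic with memory $S(n)$ has success probability $O(2^{-(1-2\alpha)n}/n)$ within $2^{\alpha n}$ steps. All these functions agree with $\mathrm{ONEMAX}_n$ outside a set of $O(2^{\alpha n}/n)$ inputs.*

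## 6 Conclusions

The ANFL phenomenon does not depend on traps. For time bounds between $n^2$ and $2^{\alpha n}$, $\alpha<1/2$, every function can be made hard for a given heuristic without additional local optima. The heuristic then succeeds at most a constant factor more often than sampling followed by hill climbing is guaranteed to succeed on unimodal functions. Low complexity and unimodality together guarantee success only if the heuristic has about as much memory as the description of the function needs. For Kolmogorov complexity and $(n+1)(S+1)\le T$, this threshold has been determined up to an additive term $O(n)$. For circuit size, a gap polynomial in $\log T$ remains. In particular, it is open whether $O(n)$ additional gates suffice to force exponential time on heuristics with linear memory.
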